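\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath, amsfonts}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title[The maximal uniform $k$-spacing for all $k=o(n)$]{A second-order Gumbel approximation for the maximal uniform $k$-spacing for all $k=o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the largest sum of $k$ consecutive spacings of $n$ independent uniform points in $[0,1]$. For every sequence $k=o(n)$ we approximate its distribution function by one explicit formula and find the leading term of the error, uniformly on the real line. The error has exact order $L(k+L)/n$, where $L=\log(n/k)$. We deduce that a Gumbel limit holds if and only if $k=o(n)$, and that the normalisation known for fixed $k$ is valid if and only if $k^2\log\log n=o(\log n)$. The proof uses the ballot theorem and a deconvolution argument based on the Brunn--Minkowski inequality.
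\end{abstract}

\maketitle

\section{Introduction and the main results}

Spacings of a uniform sample are a standard tool in testing goodness of fit, see~\cite{Pyke}, and sums of $k$ consecutive spacings also arise in scan statistics and in multiple covering by random arcs. Strong laws for the largest such sum were proved in~\cite{DD} for $k=O(\log n)$, where $n$ is the sample size. This note determines its distribution to second order for all $k=o(n)$.

Let $U_{1:n}\le\dots\le U_{n:n}$ be the order statistics of $n$ independent uniform points in $[0,1]$, with the conventions $U_{0:n}:=0$ and $U_{(n+1):n}:=1$. For $1\le k\le n$, the \textit{maximal $k$-spacing} is
$$M_n^{(k)}:=\max_{0\le i\le n+1-k}\bigl(U_{(i+k):n}-U_{i:n}\bigr).$$
Let $G$ have the Gumbel distribution function $\Phi(u):=\exp(-e^{-u})$. Mijatovi\'c and Vysotsky~\cite{MV} deduced from Watson's theorem~\cite{Watson} on $m$-dependent sequences that, for fixed $k$,
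\begin{equation}\label{eq:MV}
nM_n^{(k)}-\log n-(k-1)\log\log n+\log (k-1)!\tod G .
\end{equation}
Versions of this limit also appear in~\cite{Holst, DK}; see~\cite{ABM} for the history and for simulations showing that the convergence is slow. Poisson approximation bounds for large $k$-spacings are given in~\cite{DK, BHJ}. The best rate we know is due to Roos~\cite{Roos}. For fixed $k\ge2$, she approximated the number of large $k$-spacings on a circle by a compound Poisson law with error $O((\log n)^2/n)$, when the mean of this number is held constant.

We allow $k$ to depend on $n$. Put $r:=k-1$ and $y_*:=r+\sqrt k$, let $f_k(y):=y^{r}e^{-y}/r!$ be the gamma density, and define
$$
\Lambda(y):=n\Bigl(1-\frac{r}{y}\Bigr)f_k(y)\quad\text{for } y\ge y_*,\qquad \Lambda(y):=\Lambda(y_*)\quad\text{for } y<y_*.
$$
We check below that $\Lambda$ decreases strictly to zero on $[y_*,\infty)$ and that $\Lambda(y_*)\asymp n/k$, where $\asymp$ means that the ratio lies between two positive absolute constants. So if $n/k$ is large, the equation $\Lambda(b)=1$ has a unique root $b=b_{n,k}>y_*$. Set
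$$\eps:=\frac{(b-r)^2}{n},\qquad L:=\log\frac nk .$$

\begin{theo}\label{thm:main}
Let $k=k_n$ be any positive integers with $k/n\to0$. Then $\eps\asymp L(k+L)/n\to0$ and
\begin{equation}\label{eq:main}
\sup_{y\in\R}\Bigl|\P\bigl(nM_n^{(k)}\le y\bigr)-e^{-\Lambda(y)}\Bigl(1+\frac{\eps}{2}\Lambda(y)\bigl(1-\Lambda(y)\bigr)\Bigr)\Bigr|=o(\eps).
\end{equation}
In particular,
\begin{equation}\label{eq:gumbel}
\Bigl(1-\frac{k-1}{b}\Bigr)\bigl(nM_n^{(k)}-b\bigr)\tod G
\end{equation}
and
\begin{equation}\label{eq:rate}
\sup_{y\in\R}\Bigl|\P\bigl(nM_n^{(k)}\le y\bigr)-e^{-\Lambda(y)}\Bigr|\sim \frac{2+\sqrt5}{2}\,e^{-(3+\sqrt5)/2}\,\eps .
\end{equation}
\end{theo}

As the sequence $k_n$ is arbitrary, the left-hand side of~\eqref{eq:rate} is at most $CL(k+L)/n$ for all $1\le k\le n/2$, with an absolute constant $C$. We will also see that, for $k=o(n)$,
\begin{equation}\label{eq:regimes}
\eps\sim\frac{(\log n)^2}{n}\ \text{ if }\ \frac{k}{\log n}\to0,\qquad
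\eps\sim\frac{2k}{n}\log\frac nk\ \text{ if }\ \frac{k}{\log n}\to\infty .
\end{equation}
Thus for fixed $k$, the correction in~\eqref{eq:main} has the order of the bound in~\cite{Roos}, and the remainder is of smaller order.

The next result shows that the range of $k$ in~\eqref{eq:gumbel} cannot be enlarged. It also gives the exact range of~\eqref{eq:MV}.

\begin{theo}\label{thm:range}
Let $k=k_n$ be integers with $1\le k\le n$.
\begin{enumerate}
\item[(a)] There are $\alpha_n>0$ and $\beta_n\in\R$ such that $\alpha_n(M_n^{(k)}-\beta_n)\tod G$ if and only if $k/n\to0$.
\item[(b)] Relation~\eqref{eq:MV} holds if and only if $k^2\log\log n=o(\log n)$.
\end{enumerate}
\end{theo}

As in~\cite{MV}, we pass to independent standard exponential variables $X_1,X_2,\dots$ with partial sums $S_j$, $S_0:=0$. The vector of the $n+1$ spacings has the law of $(X_1,\dots,X_{n+1})/S_{n+1}$, which is uniform on a simplex and independent of $S_{n+1}$, see~\cite[Sec.~4.1]{Pyke}. We may therefore assume that
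\begin{equation}\label{eq:rep}
M_n^{(k)}=\frac{W}{S_{n+1}},\qquad W:=\max_{1\le i\le n+2-k}Y_i,\qquad Y_i:=X_i+\dots+X_{i+k-1},
\end{equation}
where $M_n^{(k)}$ is independent of $S_{n+1}$.

Theorem~\ref{thm:main} reflects two effects that are invisible in~\eqref{eq:MV}. The first is that large values of $Y_i$ come in clusters. We have $n\P(Y_1>b)\ge nf_k(b)=(1-r/b)^{-1}$, and by Lemma~\ref{lem:scale} below this stays away from $1$ when $k$ is at least of order $\log n$. In that range $W$ no longer behaves like a maximum of independent gamma variables, so the conclusion of Watson's theorem fails.

Such clustering is well understood for moving sums of independent variables with long windows, see~\cite{KT, Pit, Kozlov, PK} and, for error bounds,~\cite{FS}. We make no claim that~\eqref{eq:gumbel} alone is new in the ranges of $k$ covered by those works. A related Gumbel limit with growing $k$, in dimensions two and higher, is proved in~\cite{Otsuka}. The function $\Lambda$ is the counterpart for sparse windows of the exponent in Alm's approximation~\cite{Alm} for the Poisson scan statistic. Our estimate for $W$ follows the idea of Janson~\cite{Janson} of bounding scan probabilities by correlation inequalities.

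The second effect comes from the division by $S_{n+1}$, and it produces the correction term in~\eqref{eq:main}. The law of $\log W$ is the law of $\log M_n^{(k)}$ convolved with a nearly Gaussian kernel, and this convolution has to be undone with error $o(\eps)$. The form of the correction is familiar from analytic de-Poissonisation~\cite{JS}, which requires estimates in the complex plane. We use instead the log-concavity of the distribution function of $M_n^{(k)}$. It gives a one-sided bound on the second derivative, and this suffices for all $k=o(n)$ at once.

\section{Proofs}

We will need three classical facts.

\textit{The ballot theorem.} If $j$ letters A and $r$ letters B are arranged uniformly at random, then with probability $(j+1-r)_+/(j+1)$ every initial segment contains at least as many A's as B's.

\textit{The Harris inequality.} Two events that are both decreasing in a finite family of independent real random variables are non-negatively correlated.

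\textit{The Brunn--Minkowski inequality.} The volumes of non-empty compact convex sets $P,P'\subset\R^n$ satisfy $|sP+(1-s)P'|\ge|P|^s|P'|^{1-s}$ for $0<s<1$.

Below, $c$ and $C$ are positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. For $y\ge y_*$ we write $d:=y-r$. Then $d\ge\sqrt k$, and hence
\begin{equation}\label{eq:basic}
k\le y\le 2d^2,\qquad -(\log\Lambda)'(y)=\frac{d^2-r}{yd}>0 .
\end{equation}

We first study $W$. The probability that a cluster ends at a given index can be computed exactly.

\begin{lem}\label{lem:q}
Let $y\ge y_*$ and $\mu:=\Lambda(y)/n$, and let $\Pi$ be a Poisson variable with mean $y$. The probability $q$ of the event $A:=\{Y_1>y,\ Y_2\le y,\dots,Y_k\le y\}$ satisfies
$$q=\frac{f_k(y)}{y}\,\E(\Pi-r)_+\qquad\text{and}\qquad \mu\le q\le\mu(1+4k\mu).$$
\end{lem}

\begin{proof}
For $k=1$ we have $q=\mu=e^{-y}$, so let $k\ge2$. Put $t:=S_k-y$, $V_i:=S_i-t$ and $S'_i:=S_{k+i}-S_k$. Since $Y_{i+1}=y-V_i+S_i'$ for $1\le i\le r$,
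$$A=\{t>0,\ S_i'\le V_i\text{ for }1\le i\le r\},$$
and $V_1>0$ a.s.\ on $A$. On the set $\{t>0,\ 0<v_1<\dots<v_r<y\}$ the vector $(t,V_1,\dots,V_r)$ has density $e^{-y-t}$, with total mass $f_k(y)$. So conditionally on this set, the $V_i$ are the order statistics of $r$ uniform points in $(0,y)$. They are independent of the unit rate Poisson process $(S_i')$. If that process has $j$ points in $(0,y)$, all interlacings of these points with the $V_i$ are equally likely. By the ballot theorem,
$$q=f_k(y)\sum_{j\ge0}\frac{y^je^{-y}}{j!}\cdot\frac{(j+1-r)_+}{j+1}=\frac{f_k(y)}{y}\,\E(\Pi-r)_+ .$$

Now $\E(\Pi-r)_+=d+\E(r-\Pi)_+$ and $\mu=f_k(y)d/y$. Using $\P(\Pi=r-i)\le f_k(y)(r/y)^i$ and~\eqref{eq:basic}, we get
\[
0\le\frac q\mu-1\le\frac{f_k(y)}{d}\sum_{i\ge1}i\Bigl(\frac ry\Bigr)^i=\mu\,\frac{ry^2}{d^4}\le4k\mu. \qedhere
\]
\end{proof}

\begin{prop}\label{prop:W}
If $k\le n/2$, $y\ge y_*$ and $\Lambda(y)\le n/(20k)$, then
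$$\bigl|\log\P(W\le y)+\Lambda(y)\bigr|\le C\,\frac kn\,\Lambda(y)\bigl(1+\Lambda(y)\bigr).$$
\end{prop}

\begin{proof}
Put $Q_j:=\P(Y_1\le y,\dots,Y_j\le y)$, with $Q_j:=1$ for $j\le0$. For $j\ge k$, stationarity gives $Q_j-Q_{j+1}=\P(A\cap B)$, where $B:=\{Y_{k+1}\le y,\dots,Y_{j+1}\le y\}$.

Given $X_1,\dots,X_k$, both $A$ and $B$ are decreasing in the remaining variables, and $B$ does not depend on $X_1,\dots,X_k$. Hence $\P(A\cap B)\ge q\P(B)\ge qQ_j$ by the Harris inequality. On the other hand, $A$ is independent of $(Y_i)_{i\ge2k}$. Thus
\begin{equation}\label{eq:rec}
qQ_j\le Q_j-Q_{j+1}\le qQ_{j+2-2k},\qquad j\ge k.
\end{equation}

We have $Q_{3k}\le Q_k^2$, since $(Y_1,\dots,Y_k)$ and $(Y_{2k+1},\dots,Y_{3k})$ are independent. By~\eqref{eq:rec}, Lemma~\ref{lem:q} and the assumption $k\mu\le1/20$,
$$Q_k(1-Q_k)\le Q_k-Q_{3k}\le2kq\le0.12 .$$
As $\Lambda$ decreases, the same bound holds at every level above $y$, so $Q_k\ne1/2$ at all these levels. But $Q_k$ is continuous in the level and tends to $1$ at infinity. Therefore $Q_k>1/2$, and then $1-Q_k\le4kq\le0.24$.

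The Harris inequality also gives $Q_j\ge Q_{j+2-2k}Q_k^2$. So~\eqref{eq:rec} yields
$$q\le1-\frac{Q_{j+1}}{Q_j}\le\frac{q}{(1-4kq)^2},\qquad j\ge k .$$
By Lemma~\ref{lem:q}, it follows that $-\log(Q_{j+1}/Q_j)=\mu+O(k\mu^2)$ for $j\ge k$, and $-\log Q_k=O(k\mu)$. Summing over $k\le j\le n+1-k$, we obtain $-\log Q_{n+2-k}=n\mu+O(k\mu+nk\mu^2)$, as required.
\end{proof}

From here until the end of the proof of Theorem~\ref{thm:main}, we assume that $k/n\to0$, so that $L\to\infty$, and that $n$ is large. Put $D:=b-r$ and $\delta:=\sqrt\eps=D/\sqrt n$. We change the variable by setting
$$y(x):=be^{x/D},\qquad\lambda(x):=\Lambda(y(x)),\qquad\psi(x):=-\log\lambda(x),\qquad x\in\R,$$
and work on the intervals $J_i:=[-\log(2L)-i,\ 2L+i]$, $i=0,1,2,3$.

\begin{lem}\label{lem:scale}
We have $\Lambda(y_*)\asymp n/k$, so that $b$ is well defined. Further, $D^2/b\asymp L$, $D\asymp L+\sqrt{kL}$, and~\eqref{eq:regimes} holds. Uniformly in $x\in J_3$, we have $y(x)>y_*$, $y(x)\asymp b$ and
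\begin{equation}\label{eq:psi}
\frac12\le\psi'(x)\le C,\quad\ \psi'(x)=1+O\Bigl(\frac{1+|x|}{L}\Bigr),\quad\ |\psi''(x)|+|\psi'''(x)|\le\frac CL .
\end{equation}
\end{lem}

\begin{proof}
For $y=r+d\ge y_*$ let $I(d):=\int_0^d t(r+t)^{-1}\,dt$, so that $d^2/(2y)\le I(d)\le d^2/y$. We have $f_k(y)=f_k(r)e^{-I(d)}$, where $f_1(0)=1$, and $f_k(r)\asymp k^{-1/2}$ by Stirling's formula. Hence
$$\Lambda(y)\asymp\frac nk\cdot\frac{d\sqrt k}{y}\,e^{-I(d)},\qquad\text{where}\quad\frac12\le\frac{d\sqrt k}{y}\le\frac{d}{\sqrt y}\le\sqrt{2I(d)}.$$
Since $I(\sqrt k)\le1$, this gives $\Lambda(y_*)\asymp n/k$. At $y=b$ it gives
$$L-C\le I(D)\le L+\tfrac12\log I(D)+C,$$
so $I(D)\sim L$. Therefore $D^2\asymp Lb=L(r+D)$, that is, $D\asymp L+\sqrt{kL}$. If $k=o(\log n)$, then $r=o(D)$ and $I(D)\sim D$. If $k/\log n\to\infty$, then $D=o(r)$ and $I(D)\sim D^2/(2k)$. This proves~\eqref{eq:regimes}.

For $x\in J_3$ we have $|x|/D\le C$. Hence $y=y(x)\asymp b$ and
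$$d=y(x)-r=D+O(b|x|/D)=D\bigl(1+O(|x|/L)\bigr).$$
Since $d\ge D$ for $x\ge0$, and $|x|=o(L)$ for negative $x\in J_3$, we get $(1-o(1))D\le d\le CD$ on $J_3$. As $k/D^2=O(1/L)$, this shows that $y>y_*$. By~\eqref{eq:basic},
$$\psi'=\frac{d-r/d}{D},\qquad\psi''=\frac{y}{D^2}\Bigl(1+\frac r{d^2}\Bigr),\qquad\psi'''=\frac{\psi''}{D}-\frac{2ry^2}{D^3d^3}.$$
Now~\eqref{eq:psi} follows, because $r/D^2$ and $y/D^2$ are $O(1/L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:scale} gives $\eps\asymp L(k+L)/n$. In particular,
\begin{equation}\label{eq:small}
e^{-L}=k/n=o(\eps),\qquad\delta\le CLe^{-L/2}.
\end{equation}
Since $\psi(0)=0$, integrating~\eqref{eq:psi} gives
\begin{equation}\label{eq:lambda}
\lambda(-\log(2L))\sim2L,\qquad\lambda(2L-1)\le Ce^{-L},\qquad\lambda\le CL\ \text{ on }J_3 .
\end{equation}
Define the following bounded functions on $\R$:
\begin{gather*}
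F(x):=\P\bigl(nM_n^{(k)}\le y(x)\bigr),\qquad F_W(x):=\P\bigl(W\le y(x)\bigr),\\
H:=\Phi\circ\psi=e^{-\lambda},\qquad K:=\Phi''\circ\psi=(\lambda^2-\lambda)e^{-\lambda},\qquad g:=F-H+\frac\eps2K .
\end{gather*}
The expression under the supremum in~\eqref{eq:main} is constant for $y\le0$ and right-continuous at $0$. So~\eqref{eq:main} is the statement that $\sup_\R|g|=o(\eps)$.

By Proposition~\ref{prop:W} and~\eqref{eq:lambda}, on $J_3$ we have $|\log F_W+\lambda|\le Ce^{-L}\lambda(1+\lambda)=o(1)$. Hence
\begin{equation}\label{eq:FW}
F_W\sim H\quad\text{and}\quad F_W-H=O(e^{-L})\qquad\text{uniformly on }J_3 .
\end{equation}
The independence in~\eqref{eq:rep} gives the exact identity
\begin{equation}\label{eq:conv}
F_W(x)=\E F(x+\delta Z_n),\qquad Z_n:=\sqrt n\,\log(n/S_{n+1}).
\end{equation}
Here $Z_n$ converges in law to a standard normal variable $Z$. The cumulants of $\log S_{n+1}$ are the derivatives of $\log\Gamma$ at $n+1$, whence
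\begin{equation}\label{eq:moments}
\E Z_n=O(n^{-1/2}),\qquad\E Z_n^2\to1,\qquad\E Z_n^4=O(1).
\end{equation}
Finally, since $L\le\log n$, the Chernoff bound gives $p:=\P(|Z_n|>L)\le2e^{-cL^2}$.

\smallskip
\textit{Step 1: a first approximation and the tails.} By~\eqref{eq:conv} and the monotonicity of $F$,
$$F_W(x-\delta L)-p\le F(x)\le\frac{F_W(x+\delta L)}{1-p}.$$
On $J_3$ we have $|\lambda'|=\lambda\psi'\le CL$ and $H\ge e^{-CL}$, while $\delta L^2\to0$ by~\eqref{eq:small}. So $H(x\pm\delta L)\sim H(x)$ and $p=o(H(x))$ uniformly on $J_2$. With~\eqref{eq:FW}, this gives
\begin{equation}\label{eq:crude}
F\sim H\qquad\text{uniformly on }J_2 .
\end{equation}
By~\eqref{eq:lambda} and~\eqref{eq:crude}, $F(-\log(2L))=O(e^{-L})$. By~\eqref{eq:lambda} and~\eqref{eq:FW},
$$1-F(2L)\le1-F_W(2L-1)+p=O(e^{-L}).$$
As $F$ and $\lambda$ are monotone, the functions $F$, $H$, $K$ are $O(e^{-L})$ to the left of $J_0$, and $1-F$, $1-H$, $K$ are $O(e^{-L})$ to the right of $J_0$. By~\eqref{eq:small},
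\begin{equation}\label{eq:tails}
\sup_{x\notin J_0}|g(x)|=o(\eps).
\end{equation}

\smallskip
\textit{Step 2: the smoothed error.} Each derivative of $\Phi$ is bounded. So by~\eqref{eq:psi}, the functions $H',H'',H''',K',K''$ are $O(1)$ on $J_3$. Moreover, on $J_3$,
$$H''-K=\Phi''(\psi)\bigl((\psi')^2-1\bigr)+\Phi'(\psi)\psi''=O(1/L),$$
because $|x|\le2|\psi(x)|$ there and $(1+|u|)\Phi''(u)$ is bounded. For $x\in J_1$ and all real $t$,
\begin{align*}
H(x+t)&=H(x)+tH'(x)+\tfrac12t^2H''(x)+O(|t|^3),\\
K(x+t)&=K(x)+O(|t|).
\end{align*}
For $|t|\le1$ this is Taylor's formula, and for $|t|>1$ it holds because $H$ and $K$ are $O(1)$ on $\R$. Take $t=\delta Z_n$ and use~\eqref{eq:conv} and~\eqref{eq:moments}:
\begin{multline*}
\E g(x+\delta Z_n)=F_W(x)-H(x)-\delta H'(x)\E Z_n\\
-\frac\eps2\bigl(H''(x)\E Z_n^2-K(x)\bigr)+O(\delta^3).
\end{multline*}
Here $F_W-H=o(\eps)$ by~\eqref{eq:small} and~\eqref{eq:FW}, and $\delta\E Z_n=O(\eps/D)=o(\eps)$. Thus
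\begin{equation}\label{eq:smoothed}
\sup_{x\in J_1}\bigl|\E g(x+\delta Z_n)\bigr|=o(\eps).
\end{equation}

\smallskip
\textit{Step 3: a one-sided bound on $g''$.} Let $P_y$ be the part of the $n$-dimensional simplex of spacings on which every sum of $k$ consecutive coordinates is at most $y/n$. The constraints are linear, so $sP_y+(1-s)P_{y'}\subset P_{sy+(1-s)y'}$ for $0<s<1$. By the Brunn--Minkowski inequality, the non-decreasing function $\ell(y):=\log\P(nM_n^{(k)}\le y)$ is concave where it is finite. By~\eqref{eq:crude}, it is finite on $y(J_2)$.

For $x\in J_1$ let $w(x):=\ell'(y(x))\,y(x)/D$, where $\ell'$ is the right derivative. Then $w$ is the right derivative of $\log F$. Concavity and the bound $\ell\le0$ give
$$0\le w(x)\le\frac{y(x)}{D}\cdot\frac{-\log F(x-1)}{y(x)-y(x-1)}\le C\bigl(1+\lambda(x)\bigr),$$
where the last inequality uses~\eqref{eq:crude} and $\lambda(x-1)\le C\lambda(x)$. Concavity also shows that $w(x)e^{-x/D}$ is non-increasing, so $w'\le w/D$ in the sense of distributions. In the same sense, on the interior of $J_1$,
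$$F''=(Fw)'\le F\,(w^2+w/D)\le Ce^{-\lambda}(1+\lambda)^2\le C .$$
Since $H''$ and $K''$ are $O(1)$ there, we conclude that for an absolute constant $C_0$,
\begin{equation}\label{eq:semi}
x\mapsto g(x)-C_0x^2\quad\text{is concave on }J_1 .
\end{equation}

\smallskip
\textit{Step 4: deconvolution.} Write $g=g_n$, and suppose that~\eqref{eq:main} fails. Then $m_n:=\sup_\R|g_n|\ge\eta\eps$ along a subsequence, for some $\eta>0$. Choose $x_n$ with $|g_n(x_n)|\ge m_n/2$. By~\eqref{eq:tails}, $x_n\in J_0$ for large $n$. Put
$$h_n(z):=g_n(x_n+\delta z)/m_n,\qquad z\in\R .$$
Then $|h_n|\le1$ and $|h_n(0)|\ge1/2$. By~\eqref{eq:semi}, the function $h_n(z)-C_0z^2/\eta$ is concave on $[-1/\delta,1/\delta]$, and these intervals exhaust $\R$. Locally uniformly bounded concave functions are equi-Lipschitz on compact sets. So along a further subsequence, $h_n$ converges locally uniformly to a continuous function $h$ with $|h|\le1$ and $|h(0)|\ge1/2$.

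Fix $z\in\R$. Since $Z_n\tod Z$ and $|h_n|\le1$, we have $\E h_n(z+Z_n)\to\E h(z+Z)$. On the other hand, $x_n+\delta z\in J_1$ for large $n$, so $\E h_n(z+Z_n)\to0$ by~\eqref{eq:smoothed}. Therefore
$$\int_\R h(u)e^{-u^2/2}e^{zu}\,du=0\qquad\text{for all }z\in\R .$$
The integral is an entire function of $z$, so it also vanishes on the imaginary axis. By uniqueness of the Fourier transform, $h\equiv0$. This contradiction proves~\eqref{eq:main}.

\smallskip
For fixed $x$ we have $\psi(x)\to x$ by~\eqref{eq:psi}, so $F(x)\to\Phi(x)$. This means that $D\log(nM_n^{(k)}/b)\tod G$. Since $D\to\infty$, also $D(nM_n^{(k)}/b-1)\tod G$, which is~\eqref{eq:gumbel}. Finally, $\Lambda$ takes every value in $(0,\Lambda(y_*)]$, and $\Lambda(y_*)\to\infty$. The maximum of $|v^2-v|e^{-v}$ over $v>0$ is attained at $v=(3+\sqrt5)/2$, where $v^2-v=2+\sqrt5$. Hence~\eqref{eq:main} implies~\eqref{eq:rate}.
\end{proof}

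\begin{proof}[Proof of Theorem~\ref{thm:range}]
(a) Sufficiency is~\eqref{eq:gumbel}. If $k/n\not\to0$, pass to a subsequence along which $k/n\to\gamma\in(0,1]$. We will find a further subsequence along which an increasing affine function of $M_n^{(k)}$ converges in law to a non-degenerate $\xi$ with $\E e^{s\xi}<\infty$ for all $s>0$. Since $\E e^G=\infty$, the convergence of types theorem then excludes a Gumbel limit.

Let $\gamma<1$. The uniform quantile process converges weakly to a Brownian bridge $B^\circ$, so
$$\sqrt n\Bigl(M_n^{(k)}-\frac k{n+1}\Bigr)\tod\max_{0\le t\le1-\gamma}\bigl(B^\circ(t+\gamma)-B^\circ(t)\bigr).$$
The limit lies between $B^\circ(\gamma)$ and $2\max|B^\circ|$, so it has the required properties.

Let $\gamma=1$, and put $j:=n+1-k=o(n)$ and $\tilde S_i:=S_{n+1}-S_{n+1-i}$. By~\eqref{eq:rep},
$$n\bigl(1-M_n^{(k)}\bigr)=\frac{n}{S_{n+1}}\,T_j,\qquad T_j:=\min_{0\le i\le j}\bigl(S_i+\tilde S_{j-i}\bigr),$$
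where $(S_i)_{i\le j}$ and $(\tilde S_i)_{i\le j}$ are independent for large $n$. If $j$ is constant along a subsequence, then $n(M_n^{(k)}-1)$ converges along it to the law of $-T_j$, which is non-degenerate and bounded above. Otherwise $j\to\infty$. Then $T_j(n/S_{n+1}-1)/\sqrt j\to0$ in probability, and Donsker's theorem gives
$$\frac{n(M_n^{(k)}-1)+j}{\sqrt j}\tod\max_{0\le t\le1}\bigl(B_1(t)+B_2(1-t)\bigr)$$
for independent Brownian motions $B_1$ and $B_2$. This limit lies between $B_1(1)$ and $\max|B_1|+\max|B_2|$, so it too has the required properties.

(b) Suppose that~\eqref{eq:MV} holds. Then $k/n\to0$ by (a), and $r/b\to0$ by~\eqref{eq:gumbel} and convergence of types. Since $D\asymp L+\sqrt{kL}$, this forces $k=o(\log n)$. So in both directions we may assume that $k=o(\log n)$.

Then $b\sim\log n$ by~\eqref{eq:regimes}. By~\eqref{eq:gumbel}, relation~\eqref{eq:MV} is equivalent to
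$$\Delta_n:=b-\log n-r\log\log n+\log r!\to0 .$$
If $r=0$, then $\Delta_n=0$. If $r\ge1$, the equation $\Lambda(b)=1$ and Stirling's formula give
$$b-\log n=r\log b-\log r!+o(1)=r\log(b/r)+O(r)\sim r\log\bigl(r^{-1}\log n\bigr).$$
Therefore
$$\Delta_n=r\log\frac{b}{\log n}+o(1)=(1+o(1))\,\frac{r^2\log(r^{-1}\log n)}{\log n}+o(1).$$
Each of the conditions $\Delta_n\to0$ and $k^2\log\log n=o(\log n)$ implies that $r\le\sqrt{\log n}$ for large $n$. For $1\le r\le\sqrt{\log n}$ we have $\log(r^{-1}\log n)\asymp\log\log n$, so the two conditions are equivalent.
\end{proof}

\end{document}
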